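\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Optimal Linear Dimension Reduction from $\ell_\alpha$ to $\ell_p$\\ by Selecting Rows of Symmetric $\alpha$-Stable Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix with independent symmetric $\alpha$-stable entries turns the $\ell_\alpha$ quasi-norm into an empirical $p$-th moment, $0<p<\alpha<2$, but with only polynomial concentration. We ask whether any other matrix does better. We prove that the least number of rows with which a linear map from $\ell_\alpha$ to $\ell_p$ can preserve the distances among $n$ arbitrary points, up to a fixed factor, is of order $n^{p/\alpha}$. It is attained by selecting rows of a stable matrix. We also find the optimal number of rows for $n$ points in a $d$-dimensional subspace, for all $n$ and $d$, and the optimal distortion with polynomially many rows. If the matrix must be drawn without seeing the points, the answer becomes $n^{p/(\alpha-p)}$ and the unmodified stable matrix is optimal. In high dimension, no random matrix concentrates better by more than a constant factor.
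\end{abstract}

\section{Introduction}

Let $\Omega\in\R^{M\times N}$ have independent standard symmetric $\alpha$-stable ($S\alpha S$) entries, and denote its rows by $\omega_i$. For $0<p<\alpha<2$ and every $x\in\R^N$,
\[
\E\,\frac1M\sum_{i=1}^M|\ip{\omega_i}{x}|^p=C_{\alpha,p}\norm{x}_\alpha^p .
\]
Thus $\Omega$ is a natural candidate for reducing dimension from $\ell_\alpha$ to $\ell_p$. For $\alpha<1$, Krishnan \cite{Kr} says that $\Omega$ has the Restricted Quasiconvexity Isometry Property (RQIP) if this empirical moment is within a factor $1\pm\delta$ of its mean for all sparse $x$. The concentration inequality used there decays only polynomially in $M$, and the large sample complexity in \cite{Kr} is attributed to the heavy tails of the entries. This raises a question: is the polynomial loss a defect of the stable law, or must \emph{every} matrix that measures $\ell_\alpha$ by a $p$-th moment suffer it?

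For Euclidean distances the corresponding questions are settled. For $n$ points, $O(\log n)$ rows suffice \cite{JL}, this is optimal \cite{LN}, and scaled random orthogonal projections have the best possible concentration \cite[Proposition 35]{Na}. Charikar and Sahai \cite{CS} showed that linear dimension reduction fails in $\ell_1$. Lee, Mendel and Naor \cite[Lemma 3.1]{LMN} extended this to other exponents, using coordinate and Walsh vectors. For maps of bounded distortion from $n$ points of $\ell_\alpha$ to $\ell_p^M$, their argument gives
\[
M\ge c\,n^{\frac p\alpha\cdot\frac{2-\alpha}{2-p}} .
\]
In the other direction, one can embed the whole span of the points. Johnson and Schechtman \cite{JS} embedded $\ell_\alpha^d$ in $\ell_p^{O(d)}$ for $p\le1$. Linear bounds for general subspaces go back to Bourgain, Lindenstrauss and Milman \cite{BLM}, and are now known even for $p=\alpha$ \cite{DK,Lin}. These give $M=O(n)$. Schechtman \cite{S85,S87} had earlier obtained dimension about $d^{1+p/\alpha}$ for $d$-dimensional subspaces. His empirical method, with $n^2$ vectors in place of a net, suggests the bound $d^{p/\alpha}\log n$, and is the closest precursor of our upper bound.

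Better concentration is available if the problem is changed. For $p\le 1$, Friedland and Gu\'edon \cite{FG} obtain exponentially small failure probabilities on vectors whose support is small compared with $M$. One can also replace the moment by a median \cite{In}, or allow nonlinear maps \cite{BG,OA}. To our knowledge, neither the optimal dimension nor the optimal concentration was known for linear maps on arbitrary vectors.

We determine both, for all $0<p<\alpha<2$. Our main result, the Dimension Theorem, says that for $n$ points in a $d$-dimensional subspace of $\ell_\alpha$, with $d\le n\le e^d$, the optimal number of rows at any fixed distortion is
\[
M\asymp d^{p/\alpha}\left(\frac{\log n}{\log(ed/\log n)}\right)^{1-p/\alpha}.
\]
For $n$ unrestricted points this is $n^{p/\alpha}$, with no logarithmic factor. From $\ell_{3/2}$ to $\ell_1$, for example, the bounds of \cite{LMN} and \cite{BLM} are $n^{1/3}$ and $n$, and the truth is $n^{2/3}$. With fewer rows, but still a power of $n$, the optimal distortion is of order $(n/M^{\alpha/p})^{1/\alpha-1/2}$.

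We then find the smallest failure probability that an $M\times N$ random matrix can guarantee for each fixed vector. When $N\ge CM^{\alpha/p}$ it is of order $M^{1-\alpha/p}$, which the stable matrix attains. So the polynomial loss is intrinsic. It follows that a matrix drawn without seeing the $n$ points needs order $n^{p/(\alpha-p)}$ rows.

The proofs have two ingredients. The first is a trimming lemma: after a small fraction of the rows of a stable matrix is deleted, a weak-$\ell_\alpha$ bound holds on an entire subspace. Its proof applies the exhaustion and random sign argument behind Nikishin's theorem \cite{Ni} to an empirical measure. The second is a lower bound that tests a matrix at three levels of sparsity. The two extreme levels come from \cite{CS,LMN}, and the intermediate level produces the sharp exponent. Test vectors of varying sparsity were used for oblivious embeddings with equal exponents by Wang and Woodruff \cite{WW}.

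\section{Preliminaries}

Throughout, $0<p<\alpha<2$ and
\[
q:=\alpha/p>1 .
\]
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$, $p$ and the parameters declared fixed in the statement at hand. We write $\norm{x}_0$ for the size of the support of $x$. Let $\xi$ have characteristic function $e^{-|t|^\alpha}$, and put $C_{\alpha,p}=\E|\xi|^p$. Choose $B\ge1$ with $\Prob(|\xi|>t)\le Bt^{-\alpha}$ for all $t>0$, and put $K=4B$. A \emph{stable matrix} has independent copies of $\xi$ as entries, so that $\ip{\omega_i}{x}$ has the law of $\norm{x}_\alpha\xi$.

\begin{definition}[Preservation and Distortion]
A matrix $A\in\R^{M\times N}$ \emph{$\delta$-preserves} $x\in\R^N$ if
\[
(1-\delta)\norm{x}_\alpha^p\le\norm{Ax}_p^p\le(1+\delta)\norm{x}_\alpha^p .
\]
Otherwise it \emph{fails} on $x$. The \emph{distortion} of $A$ on a finite set $X$ is the ratio of the largest to the smallest value of $\norm{A(x-y)}_p/\norm{x-y}_\alpha$ over distinct $x,y\in X$. It is infinite if the smallest value is zero.
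\end{definition}

In these terms, RQIP says that $(MC_{\alpha,p})^{-1/p}\Omega$ $\delta$-preserves all sparse vectors. We use three standard facts.

First, $\max(|u+v|,|u-v|)\ge|u|$ for real $u,v$. Hence, if $V$ is symmetric and independent of $U$,
\begin{equation}\label{eq:sign}
\Prob(|U+V|>t)\ge\tfrac12\Prob(|U|>t).
\end{equation}

Second, let $f,f_1,\dots,f_m$ be i.i.d.\ random linear functionals on a real space $E$ of dimension at most $d$. Half-spaces of $E^*$ have VC dimension at most $d+1$. So \cite[Theorem 8.3.23]{Ve} gives an absolute constant $C_0$ with
\begin{equation}\label{eq:vc}
\E\sup_{x\in E,\,t>0}\Big|\frac1m\#\{i:|f_i(x)|>t\}-\Prob(|f(x)|>t)\Big|\le C_0\sqrt{d/m}.
\end{equation}

Third, let $W_i$ be independent and centered, with $|W_i|\le b$ and $\sum_i\E W_i^2\le v$. Bennett's inequality \cite[Theorem 2.9.2]{Ve} implies
\begin{equation}\label{eq:bennett}
\Prob\Big(\Big|\sum_iW_i\Big|>t\Big)\le2\Big(\frac{ev}{tb}\Big)^{t/b}.
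\end{equation}
Its proof uses only the moment generating function. By \cite[Theorem 4]{Ho}, the bound for sampling with replacement from a finite population therefore also holds for sampling without replacement.

\begin{lemma}[Concentration of Truncated Moments]\label{lem:trunc}
Fix $\tau,K'>0$ and put $\rho=\min\{1,(q-1)/2\}$. There is $b_0$ such that the following holds for $b\ge b_0$. Suppose that $0\le Y\le b$ and $\Prob(Y>t)\le K't^{-q}$ for all $t>0$. Let $Y_1,\dots,Y_M$ be independent copies of $Y$, or a sample without replacement from a finite population with the law of $Y$. Then
\[
\Prob\Big(\Big|\frac1M\sum_{i=1}^MY_i-\E Y\Big|>\tau\Big)\le2\,b^{-\rho\tau M/(2b)} .
\]
\end{lemma}

\begin{proof}
Since $1+\rho<q$, we have $\E Y^{1+\rho}\le C$, and so $\E Y^2\le Cb^{1-\rho}$. By \eqref{eq:bennett} the probability is at most $2(eC\tau^{-1}b^{-\rho})^{\tau M/b}$. Choose $b_0\ge 2$ with $b_0^{\rho/2}\ge eC/\tau$.
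\end{proof}

The next lemma is deterministic. By \eqref{eq:vc} and Markov's inequality, its hypothesis holds with probability at least $1/2$ for a stable matrix with $m\ge4C_0^2\varepsilon^{-2}\dim E$ rows.

\begin{lemma}[Trimming]\label{lem:trim}
Let $E\subset\R^N$ be a subspace. Suppose that the rows $\omega_1,\dots,\omega_m$ of a matrix satisfy
\begin{equation}\label{eq:disc}
\Big|\frac1m\#\{i:|\ip{\omega_i}{x}|>t\}-\Prob(\norm{x}_\alpha|\xi|>t)\Big|\le\varepsilon\qquad(x\in E,\ t>0).
\end{equation}
Then one can replace at most $4\varepsilon m$ rows by zero so that the resulting matrix $\widetilde\Omega$ satisfies, for all $x\in E$ with $\norm{x}_\alpha=1$ and all $t>0$,
\begin{align}
\#\{i:|(\widetilde\Omega x)_i|>t\}&\le Kmt^{-\alpha},\label{eq:weak}\\
\Big|\frac1m\norm{\widetilde\Omega x}_p^p-C_{\alpha,p}\Big|&\le C\varepsilon^{1-1/q}.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
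\step{Step 1: Greedy deletion.}
Suppose that, for some $x\in E$, more than $Km\norm{x}_\alpha^\alpha$ of the remaining rows satisfy $|\ip{\omega_i}{x}|>1$. Delete these rows, and repeat. Each round deletes a row, so the procedure stops. At that point \eqref{eq:weak} holds, as one sees by considering $x/t$.

\step{Step 2: Few rows are deleted.}
Let $x_1,\dots,x_r$ be the vectors used, let $I_1,\dots,I_r$ be the disjoint sets of rows deleted, and write $\sum_a|I_a|=\theta m$. Then $\sum_a\norm{x_a}_\alpha^\alpha\le\theta/K$. Put $x=\sum_a\sigma_ax_a\in E$, with independent random signs $\sigma_a$. Since $\alpha\le2$,
\[
\E\norm{x}_\alpha^\alpha\le\sum_{j=1}^N\Big(\sum_ax_a(j)^2\Big)^{\alpha/2}\le\sum_a\norm{x_a}_\alpha^\alpha\le\frac\theta K .
\]
For $i\in I_a$, \eqref{eq:sign} gives $|\ip{\omega_i}{x}|>1$ with probability at least $1/2$. Inequality \eqref{eq:disc} holds for every choice of signs, so
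\[
\frac\theta2\le\E\,\frac1m\#\{i:|\ip{\omega_i}{x}|>1\}\le\varepsilon+B\,\E\norm{x}_\alpha^\alpha\le\varepsilon+\frac\theta4 .
\]
Thus $\theta\le4\varepsilon$.

\step{Step 3: The fractional moment.}
For a unit vector $x\in E$, we now have
\[
\Big|\frac1m\#\{i:|(\widetilde\Omega x)_i|>t\}-\Prob(|\xi|>t)\Big|\le\min\{5\varepsilon,Kt^{-\alpha}\}.
\]
Integrating against $pt^{p-1}dt$, and splitting at $t=\varepsilon^{-1/\alpha}$, gives \eqref{eq:mean}.
\end{proof}

After trimming, the largest coordinates of $\widetilde\Omega x$ are harmless even if a sample of rows contains all of them. This is what permits a sublinear number of rows.

\begin{lemma}[Row Selection]\label{lem:select}
Fix $\delta\in(0,1)$. There is $C_1\ge1$ with the following property. Let $E\subset\R^N$ have dimension at most $d$, let $k\in[1,d]$ be real, and let $M\ge C_1d^{1/q}k^{1-1/q}$. Then there is a random matrix $A\in\R^{M\times N}$ with
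\[
\Prob(A\text{ fails on }x)\le\Big(\frac{k}{ed}\Big)^{4k}\qquad\text{for every }x\in E .
\]
If $M\ge C_1d$, a single matrix $\delta$-preserves all of $E$. In both cases the nonzero rows are, up to a common factor, selected from a stable matrix with $O(d)$ rows.
\end{lemma}

\begin{proof}
Put $\tau=\delta C_{\alpha,p}/4$, and choose $\varepsilon$ so that the right side of \eqref{eq:mean} is at most $\tau$. Choose $m$ with $ed\le m\le Cd$ and a realization of an $m\times N$ stable matrix satisfying \eqref{eq:disc}. Let $\widetilde\Omega$ be its trimmed version. If $M\ge m$, take $(mC_{\alpha,p})^{-1/p}\widetilde\Omega$, padded with zero rows. This matrix $\delta$-preserves all of $E$.

If $M<m$, choose $M$ rows of $\widetilde\Omega$ uniformly without replacement, and multiply them by $(MC_{\alpha,p})^{-1/p}$. Put $b=(m/k)^{1/q}$. The hypothesis gives $M\ge Lkb$, where $L$ can be made as large as we wish by increasing $C_1$. Also $b^{q-1}=m/(kb)>L$, so $b$ is large.

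Fix a unit vector $x\in E$ and put $y_i=|(\widetilde\Omega x)_i|^p$. By \eqref{eq:weak}, $\#\{i:y_i>t\}\le Kmt^{-q}$. Therefore, for $L$ large,
\[
\sum_{i=1}^my_i\one_{\{y_i>b\}}\le\frac{Kq}{q-1}\,mb^{1-q}=\frac{Kq}{q-1}\,kb\le\tau M .
\]
Replacing the values above $b$ by zero thus changes the sample mean and the population mean by at most $\tau$ each. By Lemma \ref{lem:trunc}, the two truncated means differ by more than $\tau$ with probability at most
\[
2b^{-\rho\tau Lk/2}=2\Big(\frac km\Big)^{\rho\tau Lk/(2q)}\le\Big(\frac k{ed}\Big)^{4k},
\]
again for $L$ large. Outside this event, \eqref{eq:mean} shows that the sample mean is within $4\tau=\delta C_{\alpha,p}$ of $C_{\alpha,p}$.
\end{proof}

We turn to lower bounds. For $1\le s\le N$, let $\mu_s$ be the law of a vector in $\{0,\pm1\}^N$ with independent symmetric coordinates, each nonzero with probability $s/N$.

\begin{lemma}[Small Ball Estimate]\label{lem:ball}
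Let $a\in\R^N\setminus\{0\}$ and $\sigma=\sqrt{s/N}\,\norm{a}_2$. If $\sigma\ge\norm{a}_\infty$, then $\mu_s\{x:|\ip ax|>\sigma/2\}\ge9/64$.
\end{lemma}

\begin{proof}
We have $\E\ip ax^2=\sigma^2$ and $\E\ip ax^4\le3\sigma^4+\sigma^2\norm{a}_\infty^2\le4\sigma^4$. Apply the Paley--Zygmund inequality to $\ip ax^2$.
\end{proof}

\begin{lemma}[Testing at Three Scales]\label{lem:three}
There are absolute constants $C_2,C_3\ge1$ with the following property. Let $N$ be a power of two, let $k\in[1,N]$ be an integer, and let $s\in[1,N]$. There is $X\subset\{0,\pm1\}^N$, with $0\in X$ and $|X|\le(2eN/k)^k+C_2N$, such that every $A\in\R^{M\times N}$ with
\begin{equation}\label{eq:dist}
D^{-1}\norm{x}_\alpha\le\norm{Ax}_p\le\norm{x}_\alpha\qquad(x\in X)
\end{equation}
satisfies
\[
(N/s)^{p/\alpha-p/2}\le C_3D^p\Big(1+\lceil M/k\rceil(k/s)^{1/q}\Big).
\]
\end{lemma}

\begin{proof}
The set $X$ is the union of three families, none of which depends on $A$. Denote the rows of $A$ by $a_i$.

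\step{Step 1: Sparse vectors bound the largest entries.}
The first family consists of all $x\in\{0,\pm1\}^N$ with $\norm{x}_0\le k$. There are at most $(2eN/k)^k$ of these. Given a set $I$ of at most $k$ rows, choose at most $k$ columns that contain an entry of maximal modulus of each row in $I$. Let $x$ have independent random signs on these columns and vanish elsewhere. By \eqref{eq:sign} and \eqref{eq:dist},
\[
\frac12\sum_{i\in I}\norm{a_i}_\infty^p\le\E\norm{Ax}_p^p\le k^{1/q}.
\]
Partitioning the rows into such sets gives $\sum_{i=1}^M\norm{a_i}_\infty^p\le2\lceil M/k\rceil k^{1/q}$.

\step{Step 2: Intermediate vectors bound the Euclidean lengths.}
Draw $x$ from $\mu_s$, and replace it by zero if $\norm{x}_0>32s$. The replacement has probability at most $1/32$, so Lemma \ref{lem:ball} holds for the new law with $7/64$ in place of $9/64$. By \eqref{eq:vc}, there is a list of $O(N)$ samples from this law whose empirical distribution is within $1/32$ of it on all sets $\{x:|\ip ax|>t\}$. This list is the second family. For every $a\in\R^N$,
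\[
(s/N)^{p/2}\norm{a}_2^p\le\norm{a}_\infty^p+64\operatorname{Ave}|\ip ax|^p ,
\]
where the average is over the list. Indeed, if the first term on the right is not sufficient, then at least $1/16$ of the list satisfies $|\ip ax|>\frac12\sqrt{s/N}\norm{a}_2$. Summing over the rows, and using Step 1 and \eqref{eq:dist},
\[
(s/N)^{p/2}\sum_i\norm{a_i}_2^p\le2\lceil M/k\rceil k^{1/q}+64(32s)^{1/q}.
\]

\step{Step 3: Dense vectors force long rows.}
The third family consists of the $N$ rows $w$ of the Walsh matrix. By orthogonality, $\operatorname{Ave}\ip aw^2=\norm{a}_2^2$. Since $p\le2$,
\[
D^{-p}N^{1/q}\le\operatorname{Ave}\norm{Aw}_p^p\le\sum_i\norm{a_i}_2^p .
\]
Combine this with Step 2 and divide by $s^{1/q}$.
\end{proof}

\begin{lemma}[A Hard Set]\label{lem:hard}
Fix $D\ge1$. There is $c_1\in(0,1]$ with the following property. For all integers $d\ge2$ and $1\le k\le d$, there is $X\subset\R^d$, with $0\in X$ and $|X|\le e^{-1}(ed/k)^k$, such that \eqref{eq:dist} implies $M\ge c_1d^{1/q}k^{1-1/q}$.
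\end{lemma}

\begin{proof}
The function $k\mapsto(ed/k)^k$ increases on $[1,d]$, so $e^{-1}(ed/k)^k\ge d$. Put $C_4=C_2+2e$, and define $\Lambda>1$ by $\Lambda^{p/\alpha-p/2}=2C_3D^p$. If $d<4C_4\Lambda$, take $X=\{0,e_1\}$ and use $M\ge1$.

Otherwise, let $N$ be the power of two in $(d/(2C_4),d/C_4]$. Put $s=N/\Lambda\ge2$ and $k'=\min\{k,\lfloor s/2\rfloor\}$. Apply Lemma \ref{lem:three} with $N,k',s$, regarding $\R^N$ as a coordinate subspace of $\R^d$. Then
\[
|X|\le\frac2{C_4}\Big(\frac{ed}k\Big)^k+\frac{C_2}{C_4}\,d\le\frac1e\Big(\frac{ed}k\Big)^k .
\]
By the choice of $\Lambda$, \eqref{eq:dist} implies $\lceil M/k'\rceil\ge(s/k')^{1/q}>1$. Hence $M>k'$, and so $2M/k'\ge(s/k')^{1/q}$. Finally, $s\asymp d$ and $k'\asymp k$.
\end{proof}

\section{Proof of the Dimension and Distortion Theorems}

For $2\le d\le n$, let $M_D(n,d)$ be the least $M$ with the following property: for every $N$, every set of at most $n$ points in a subspace of $\R^N$ of dimension at most $d$ admits an $M\times N$ matrix of distortion at most $D$.

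\begin{theorem}[Dimension Theorem]\label{thm:dim}
Fix $D>1$. Let $k$ be the largest integer in $[1,d]$ with $(ed/k)^k\le en$. Then
\[
M_D(n,d)\asymp d^{p/\alpha}k^{1-p/\alpha}.
\]
In particular, $M_D(n,n)\asymp n^{p/\alpha}$. The upper bound is attained by selecting rows of a stable matrix with $O(d)$ rows.
\end{theorem}

Here $k\asymp\log n/\log(ed/\log n)$ when $n\le e^d$, and $k=d$ when $n\ge e^d$.

\begin{proof}
\step{Step 1: Upper bound.}
Choose $\delta$ with $(1+\delta)/(1-\delta)\le D^p$, and apply Lemma \ref{lem:select} to the span of the points. If $k=d$, one matrix $\delta$-preserves the whole span. If $k<d$, maximality of $k$ gives
\[
n<\Big(\frac{ed}{k+1}\Big)^{k+1}\le\Big(\frac{ed}k\Big)^{2k}.
\]
There are fewer than $n^2/2$ pairs of points. By a union bound, all differences are $\delta$-preserved with probability at least $1/2$.

\step{Step 2: Lower bound.}
The set of Lemma \ref{lem:hard} has at most $n$ points and contains $0$. A matrix of distortion at most $D$ on it satisfies \eqref{eq:dist} after rescaling.
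\end{proof}

Next, let $D(n,M)$ be the supremum, over all $N$ and all sets of at most $n$ points in $\R^N$, of the infimum of the distortions of $M\times N$ matrices on the set.

\begin{theorem}[Distortion Theorem]\label{thm:dist}
Fix $\beta>0$. There is $C$ such that, for $n\ge2$ and $M\ge Cn^\beta$,
\[
D(n,M)\asymp\Big(1+\frac n{M^{\alpha/p}}\Big)^{1/\alpha-1/2}.
\]
The lower bound holds for all $M\ge1$.
\end{theorem}

\begin{proof}
Put $s=M^q$.

\step{Step 1: Lower bound.}
If $n\le2C_4s$, use $D(n,M)\ge1$. Otherwise, apply Lemma \ref{lem:three} with $k=1$ and with $N$ the power of two in $(n/(2C_4),n/C_4]$. The set has at most $n$ points, and $(N/s)^{p/\alpha-p/2}\le2C_3D^p$.

\step{Step 2: The construction.}
Let $E$ be the span of the points. Take a trimmed stable matrix $\widetilde\Omega$ for $E$ with $\varepsilon=1/20$ and $m$ rows. We choose $m\asymp n$ with $m\ge C_1^qn$, where $C_1$ corresponds to $\delta=1/2$. If $s>m$, Lemma \ref{lem:select} with $d=n$ and $k=1$ already gives bounded distortion. So assume that $g:=m/s\ge1$.

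Let $S$ be an $M\times m$ matrix with independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability $1/s$. Put $A=g^{-1/\alpha}S\widetilde\Omega$. Fix a unit vector $x\in E$ and write $z=g^{-1/\alpha}\widetilde\Omega x$. By \eqref{eq:weak},
\begin{equation}\label{eq:z}
\#\{l:|z_l|>t\}\le Kst^{-\alpha},\qquad\norm{z}_\infty\le(Ks)^{1/\alpha}.
\end{equation}
We show that, for $M$ large,
\begin{equation}\label{eq:goal}
cMg^{p/2-p/\alpha}\le\norm{Sz}_p^p\le CM
\end{equation}
with probability at least $1-4M^{-3/\beta}$. A union bound over the pairs of points then gives distortion at most $Cg^{1/\alpha-1/2}$, as required.

\step{Step 3: The lower estimate in \eqref{eq:goal}.}
Let $t_0$ be the median of $|\xi|$. Since $5\varepsilon=1/4$, at least $m/4$ coordinates satisfy $|z_l|>t_0g^{-1/\alpha}$. The number of these in the support of a given row of $S$ is binomial, with mean at least $g/4\ge1/4$. By the Paley--Zygmund inequality, it exceeds $g/8$ with probability at least $1/20$. Condition on the support, and apply Lemma \ref{lem:ball} in the case $s=N$ to the signs. This gives
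\[
\Prob\big(|(Sz)_i|\ge cg^{1/2-1/\alpha}\big)\ge1/160 .
\]
The rows are independent, so the lower estimate fails with probability at most $e^{-cM}$.

\step{Step 4: Large coordinates.}
Define $u$ by $u^\alpha=M^{(q+1)/2}$. Write $z=z'+z''$, where $z''$ retains the coordinates of modulus greater than $u$. By \eqref{eq:z}, the expected number of nonzero entries of $S$ in the corresponding columns is at most $KM^{-(q-1)/2}$. For a large fixed integer $R$, the probability that there are at least $R$ of them is at most
\[
\big(KM^{-(q-1)/2}\big)^R\le M^{-3/\beta}.
\]
Outside this event, $\norm{Sz''}_p^p\le R^{1+p}(Ks)^{1/q}\le CM$.

\step{Step 5: Small coordinates.}
By \eqref{eq:z}, $s^{-1}\sum_lz_l^2\one_{\{|z_l|\le t\}}\le Ct^{2-\alpha}$ for all $t>0$. A row of $S$ meets a coordinate with $|z_l|>t$ with probability at most $Kt^{-\alpha}$. Chebyshev's inequality for the other coordinates gives
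\[
\Prob(|(Sz')_i|>t)\le Ct^{-\alpha}.
\]
Moreover, for $R$ large, \eqref{eq:bennett} gives
\[
\Prob(|(Sz')_i|>Ru)\le2(Cu^{-\alpha})^R\le M^{-1-3/\beta}.
\]
Apply Lemma \ref{lem:trunc} to $Y_i=|(Sz')_i|^p\one_{\{|(Sz')_i|\le Ru\}}$, with $\tau=1$ and $b=R^pM^{(q+1)/(2q)}$. Here $\E Y_i\le C$, and $M/b$ grows as a positive power of $M$. So $\norm{Sz'}_p^p\le CM$ except with probability $2M^{-3/\beta}$. Together with Steps 3 and 4, this proves \eqref{eq:goal}.
\end{proof}

\section{Proof of the Concentration Theorem}

Fix $\delta\in(0,1)$ throughout this section. The best possible concentration inequality is described by
\[
\eta(M,N)=\inf_A\ \sup_{x\in\R^N}\Prob(A\text{ fails on }x),
\]
where the infimum is over all random $M\times N$ matrices. No independence is assumed.

\begin{theorem}[Concentration Theorem]\label{thm:conc}
There are $c,C>0$ such that:
\begin{enumerate}
\item[(i)] If $M\le cN^{p/\alpha}$, then $\eta(M,N)\asymp M^{1-\alpha/p}$. This order is attained by $(MC_{\alpha,p})^{-1/p}\Omega$, where $\Omega$ is a stable matrix.
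\item[(ii)] If $CN^{p/\alpha}\le M\le cN$, then
\[
\log\frac1{\eta(M,N)}\asymp M\Big(\frac MN\Big)^{p/(\alpha-p)}\log\frac NM .
\]
\item[(iii)] If $M\ge CN$, then $\eta(M,N)=0$.
\end{enumerate}
\end{theorem}

The upper bound in (i) is a classical estimate of Fuk--Nagaev type \cite{Ng}, and (iii) is the known subspace embedding. The new statements are (ii) and the lower bound in (i).

\begin{proof}
\step{Step 1: Parts (ii) and (iii).}
Part (iii) follows from Lemma \ref{lem:select} with $E=\R^N$. For (ii), put $\kappa=M(M/N)^{1/(q-1)}$, so that
\[
M=N^{1/q}\kappa^{1-1/q},\qquad N/\kappa=(N/M)^{q/(q-1)}.
\]
In the stated range, both $\kappa$ and $N/\kappa$ are large. Lemma \ref{lem:select} with $k=C_1^{-q/(q-1)}\kappa$ gives $\eta\le(k/(eN))^{4k}$.

Conversely, apply Lemma \ref{lem:hard} with $d=N$, $D^p=(1+\delta)/(1-\delta)$ and $k=\lfloor c_1^{-q/(q-1)}\kappa\rfloor+1$. Then $M<c_1N^{1/q}k^{1-1/q}$, so every $M\times N$ matrix fails on some point of $X$. Averaging over $X$ gives $\eta\ge1/|X|\ge(k/(eN))^k$. In both bounds $k\asymp\kappa$, which proves (ii).

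\step{Step 2: The stable matrix.}
Let $A=(MC_{\alpha,p})^{-1/p}\Omega$ and $\norm{x}_\alpha=1$. Apply Lemma \ref{lem:trunc} to the variables $|\ip{\omega_i}x|^p$, with values above $b=\lambda M$ replaced by zero, and with $\tau=\delta C_{\alpha,p}/2$. For $M$ large, the truncation changes the mean by at most $\tau$, and the lemma gives the bound $2(\lambda M)^{-\rho\tau/(2\lambda)}$. Thus, for every $h>0$, there is $\lambda>0$ such that, for all large $M$,
\begin{equation}\label{eq:fn}
\Prob\Big(A\text{ fails on }x\ \text{ and }\ \max_i|\ip{\omega_i}x|^p\le\lambda M\Big)\le M^{-h}.
\end{equation}
The maximum exceeds $\lambda M$ with probability at most $BM(\lambda M)^{-q}$. Taking $h=q-1$ gives $\eta(M,N)\le CM^{1-q}$ for all $M$ and $N$.

\step{Step 3: A hard distribution.}
Let $s_0$ be the power of two in $[M^q,2M^q)$, and let $\Lambda$ be a large power of two, chosen below. Since $\eta$ is nondecreasing in $N$, it suffices to treat $N=\Lambda s_0$. Put $\nu=(1-1/q)/2$ and
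\[
\mu=\tfrac13\mu_{s_0}+\tfrac13\mu_N+\sum_{s\in\{1,2,4,\dots,N\}}w_s\mu_s ,
\]
where the weights $w_s$ are proportional to $s^{-\nu}$ and sum to $1/3$. Then $w_s\ge cs^{-\nu}$. We claim that, for a small constant $\eta_0>0$, every deterministic $A\in\R^{M\times N}$ satisfies
\begin{equation}\label{eq:mu}
\mu\{x:A\text{ fails on }x\}>\eta_0N^{-2\nu}.
\end{equation}
Since $N^{-2\nu}\asymp M^{1-q}$, this implies (i) by Fubini's theorem. Suppose that $A$ violates \eqref{eq:mu}. In Steps 4--6, the constants $C$ do not depend on $\Lambda$ or $\eta_0$.

\step{Step 4: Heavy columns carry little mass.}
For dyadic $s\le N$, let $G_s$ be the number of columns with $\norm{Ae_j}_p^p>12s^{1/q}$. Choose a set $J$ of $\min\{G_s,N/s\}$ such columns. Under $\mu_s$, exactly one coordinate $j\in J$ is nonzero with probability at least $|J|s/(eN)$. Independently, with probability at least $1/2$, at most $2s$ coordinates outside $J$ are nonzero. On these events $\norm{x}_\alpha^p\le3s^{1/q}$.

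For any vectors $v,w$, we have $\norm{v+w}_p^p+\norm{v-w}_p^p\ge\norm{v}_p^p$. So, for one of the two signs of $x_j$,
\[
\norm{Ax}_p^p\ge\tfrac12\norm{Ae_j}_p^p>6s^{1/q}\ge2\norm{x}_\alpha^p,
\]
and $A$ fails on $x$. Consequently
\[
\min\{sG_s/N,1\}\le4e\,\eta_0N^{-2\nu}/w_s\le C\eta_0N^{-2\nu}s^\nu .
\]
For small $\eta_0$, the right side is less than $1$. Hence $G_N=0$ and $G_s\le C\eta_0N^{1/q}s^{\nu-1}$. Call column $j$ \emph{heavy} if $\norm{Ae_j}_p^p>12$. Summing over dyadic $s<N$,
\begin{equation}\label{eq:heavy}
\sum_{j\text{ heavy}}\norm{Ae_j}_p^p\le\sum_s12(2s)^{1/q}G_s\le C\eta_0N^{1/q}\sum_ss^{-\nu}\le C\eta_0N^{1/q}.
\end{equation}

\step{Step 5: The rest of the matrix has short rows.}
Let $a_i'$ be the row $a_i$ with its entries in heavy columns replaced by zero. Then $\norm{a_i'}_\infty^p\le12$. Put
\[
\sigma_i=\Lambda^{-1/2}\norm{a_i'}_2,\qquad I=\{i:\sigma_i^p\ge12\},\qquad W=\sum_{i\in I}\sigma_i^p .
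\]
Let $x$ have law $\mu_{s_0}$. For $i\in I$, Lemma \ref{lem:ball} and \eqref{eq:sign} give $\Prob(|\ip{a_i}x|>\sigma_i/2)\ge1/16$. So the variable
\[
Z=\sum_{i\in I}\sigma_i^p\one_{\{|\ip{a_i}x|>\sigma_i/2\}}
\]
lies in $[0,W]$ and has mean at least $W/16$. It follows that $\Prob(Z\ge W/32)\ge1/32$.

On the other hand, $\Prob(\norm{x}_0>128s_0)\le1/128$, and $A$ fails on $x$ with probability at most $3\eta_0\le1/128$. Some $x$ therefore satisfies
\[
2^{-p}W/32\le\norm{Ax}_p^p\le2(128s_0)^{1/q}.
\]
Thus $\sum_i\sigma_i^p\le12M+W\le Cs_0^{1/q}$. Equivalently,
\begin{equation}\label{eq:light}
\sum_i\norm{a_i'}_2^p\le C\Lambda^{p/2-p/\alpha}N^{1/q}.
\end{equation}

\step{Step 6: Contradiction on dense vectors.}
Let $x$ have law $\mu_N$. By Jensen's inequality, subadditivity of $t^{p/2}$, \eqref{eq:heavy} and \eqref{eq:light},
\begin{align*}
(1-3\eta_0)(1-\delta)N^{1/q}\le\E\norm{Ax}_p^p&\le\sum_i\norm{a_i}_2^p\\
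&\le\sum_i\norm{a_i'}_2^p+\sum_{j\text{ heavy}}\norm{Ae_j}_p^p\le C\big(\Lambda^{p/2-p/\alpha}+\eta_0\big)N^{1/q}.
\end{align*}
Since $\alpha<2$, this is false for $\Lambda$ large and $\eta_0$ small. Hence \eqref{eq:mu} holds.
\end{proof}

\begin{corollary}[Oblivious Dimension Reduction]\label{cor:obl}
For $n\ge2$, let $M_{\rm obl}(n)$ be the least $M$ with the following property. For every $N$, there is a random $M\times N$ matrix which, for each fixed set of at most $n$ points in $\R^N$, $\delta$-preserves all their differences with probability at least $1/2$. Then
\[
M_{\rm obl}(n)\asymp n^{p/(\alpha-p)},
\]
and the normalized stable matrix attains this order.
\end{corollary}

\begin{proof}
For the lower bound, take the origin and $n-1$ independent samples from $\mu$. By \eqref{eq:mu} and Fubini's theorem, $1/2\le(1-cM^{1-q})^{n-1}$. So $M^{q-1}\ge c'n$.

For the upper bound, let $E$ be the span of the points, and consider the seminorm
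\[
H(\omega)=\sup\{|\ip\omega x|:x\in E,\ \norm{x}_\alpha\le1\}.
\]
Apply Lemma \ref{lem:trim} to an auxiliary stable matrix with $m$ rows, with $\varepsilon$ equal to the supremum of the left side of \eqref{eq:disc}. By \eqref{eq:weak}, every surviving row has $H(\omega_i)\le(Km)^{1/\alpha}$. Taking the expected number of deleted rows and using \eqref{eq:vc},
\[
\Prob\big(H(\omega_1)>(Km)^{1/\alpha}\big)\le4C_0\sqrt{n/m}\le1/8
\]
for a suitable $m\asymp n$.

L\'evy's inequality \cite[Proposition 2.3]{LT} states that $\Prob(\max_iH(\omega_i)>t)\le2\Prob(H(\sum_i\omega_i)>t)$ for independent symmetric vectors. Since $\omega_1+\dots+\omega_M$ has the law of $M^{1/\alpha}\omega_1$,
\[
\Prob\Big(\max_{i\le M}H(\omega_i)^p>(KmM)^{1/q}\Big)\le1/4 .
\]
Take $h=3(q-1)$ in \eqref{eq:fn}. If $M^{q-1}\ge Cn$ with $C$ large, then $(KmM)^{1/q}\le\lambda M$ and $n^2M^{-h}\le1/4$. A union bound over the normalized differences finishes the proof.
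\end{proof}

These results locate the polynomial loss in \cite{Kr}. To give dense vectors their $\ell_\alpha$ length, a matrix with few rows needs large entries, and sparse vectors detect them. Changing the law of the entries cannot avoid this. Seeing the points first lowers the number of rows from $n^{p/(\alpha-p)}$ to $n^{p/\alpha}$, and the whole gain is realized by discarding rows. By restriction to a coordinate subspace, the lower bounds on $\eta$ also apply to $r$-sparse vectors in any ambient dimension, with $r$ in place of $N$.

Linearity is essential in the lower bounds, at least for $1<\alpha<2$ and $p=1$: there the nonlinear embeddings of \cite{OA}, followed by \cite{JS}, reach dimension $n^{o(1)}$. We have not determined the dependence of the constants on $\delta$. Nor do we know whether the upper bound of Theorem \ref{thm:dist} remains valid without a logarithmic correction when $M=n^{o(1)}$.

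\end{document}
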